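# Beyond One Half for Maximum Rank k-Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Given an $r$-uniform hypergraph and an integer $k$, the Maximum Rank $k$-Matching problem asks for $k$ hyperedges that contain pairwise disjoint subsets of a common size $t$, with $t$ as large as possible. Sherman gave a greedy $1/2$-approximation algorithm. He also showed that the natural linear program has integrality gap $1/2$, and that beating $1-1/e$ is NP-hard.

We give a randomized polynomial time algorithm that, on every instance with optimum $\mathrm{opt}$, achieves $t\ge\lfloor\frac{17}{32}\mathrm{opt}\rfloor$ with high probability. If every two hyperedges share at most $\lambda\ge1$ items, we achieve $t\ge\lfloor(1-1/e-2(\lambda/\mathrm{opt})^{1/3})\,\mathrm{opt}\rfloor$ in expected polynomial time. Neither result assumes that the hypergraph contains $k$ disjoint hyperedges.

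## 1 Introduction

Let $\mathcal H(I,\mathcal A)$ be an $r$-uniform hypergraph with item set $I$ and $m=|\mathcal A|$ hyperedges. The *rank* of a family $\mathcal S\subseteq\mathcal A$ is the largest integer $t$ such that each member of $\mathcal S$ can be given $t$ of its own items, with no item given twice.

An instance of the *Maximum Rank $k$-Matching* problem ($r$-MRkM) consists of $\mathcal H$ and an integer $1\le k\le m$. The goal is to find $k$ distinct hyperedges of largest rank. We write $\mathrm{opt}$ for this rank and assume $\mathrm{opt}\ge1$, since otherwise every solution is optimal. The instance is *perfect* if $\mathrm{opt}=r$.

The problem relaxes the disjointness required in set packing, but allows no loss in the number of sets. It is also a max-min version of max coverage, since every chosen set must receive its share of the covered items.

### 1.1 Related Work

The problem was introduced by Sherman [She14], who proved the following.

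- A greedy algorithm finds rank at least $\mathrm{opt}/2$, and its analysis is tight.
- The fractional matching relaxation has integrality gap exactly $1/2$.
- If that relaxation is feasible and every two hyperedges share at most one item, then rank $\lfloor(1-1/e-O(\sqrt{\ln r/r}))r\rfloor$ can be found.
- A ratio above $1-1/e$ is NP-hard, even on perfect instances. This follows from Feige's theorem on max coverage [Fei98].

We know of no later improvement of the factor $1/2$, even for perfect instances.

The matroid max-min allocation problem of Davies, Rothvoss and Zhang [DRZ20] contains $r$-MRkM as the case of a uniform matroid and unit values. Their algorithm gives $(1/3-\varepsilon)\mathrm{opt}-1/3$ here. Davies, Guruswami and Ren [DGR25] consider non-uniform set systems in which $k$ sets partition the items. They find $(1-\delta)k$ sets that each keep a fraction $\varepsilon(\delta)>0$ of their items. Algorithms for $r$-set packing, such as the recent $(1/4+o(1))r$-approximation of Hajiaghayi and Mittal [HM26], keep the sets intact and lose in their number.

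We use several established tools. These are polymatroids [Edm70], lexicographically optimal allocations [Meg74, Fuj80], and the potential of Hart and Mas-Colell [HM89] for the Shapley value. Related potentials guide the local search algorithms of Filmus and Ward [FW14] and of Gupta, Lee and Li [GLL23]. We measure the progress of a random process by its closeness to an unknown optimal solution, an idea familiar from Papadimitriou's algorithm for 2-SAT [Pap91].

### 1.2 Basic Observations

Write $I(\mathcal T)$ for the union of the hyperedges in $\mathcal T$. Hall's theorem gives the following characterization [She14, Section 2].

**Proposition 1.1.** *For an integer $t$, a family $\mathcal S$ has rank at least $t$ if and only if $|I(\mathcal T)|\ge t|\mathcal T|$ for all $\mathcal T\subseteq\mathcal S$. The rank is computable in polynomial time.*

Sherman's integrality gap example consists of $r$ disjoint blocks of $r+1$ items, with all $r$-subsets of each block as hyperedges. It has a fractional matching of size $r+1$. However, any $r+1$ hyperedges include two from one block, so their rank is at most $\lceil r/2\rceil$. An analysis that passes $1/2$ must therefore use the integrality of the optimal solution.

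### 1.3 Our Results

Our main theorem is proved in Sections 3 and 4.

**Theorem 1.2.** *There is a randomized algorithm that, given any $r$-MRkM instance and $\varepsilon\in(0,1)$, runs in time polynomial in the input size and $\log(1/\varepsilon)$. With probability at least $1-\varepsilon$ it returns $k$ hyperedges of rank at least $\lfloor\frac{17}{32}\mathrm{opt}\rfloor$.*

This exceeds the greedy guarantee $\lceil\mathrm{opt}/2\rceil$ whenever $\mathrm{opt}\ge48$. For smaller values one can run both algorithms and take the better result. The theorem does not close the gap to $1-1/e$.

The algorithm works in rounds and carries a family of *retained* hyperedges from one round to the next. In each round it extends this family, first by a local search on Shapley values and then arbitrarily, as far as possible. If fewer than $k$ hyperedges result, it updates the retained family at random. It either retains the new hyperedges that have many items to spare, or releases retained ones that have few. We show that every failed round brings the retained family closer, in expectation, to an optimal solution.

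In Section 5 we extend Sherman's result on linear hypergraphs to larger intersections and arbitrary values of $\mathrm{opt}$.

**Theorem 1.3.** *Suppose every two hyperedges of an $r$-MRkM instance share at most $\lambda\ge1$ items. Then $k$ hyperedges of rank at least $\lfloor(1-1/e-2(\lambda/\mathrm{opt})^{1/3})\,\mathrm{opt}\rfloor$ can be found in expected polynomial time.*

On the instances covered by Sherman's theorem, his error term is asymptotically smaller.

## 2 Preliminaries

Throughout Sections 2–4, fix an integer $1\le\tau\le r$, which serves as a guess for $\mathrm{opt}$. For a vector $d$ we write $d(\mathcal T)=\sum_{A\in\mathcal T}d_A$. We also write $z_+=\max(z,0)$.

### 2.1 Feasible Vectors

Give every item weight $32/\tau$, and let $\mu$ denote total weight. A nonnegative vector $d$ indexed by $\mathcal A$ is *feasible* if $d(\mathcal T)\le\mu(I(\mathcal T))$ for every $\mathcal T\subseteq\mathcal A$. A family attaining equality is *tight*.

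**Definition 2.1.** A family $\mathcal S$ is *admissible* if $17\cdot\mathbf 1_{\mathcal S}$ is feasible.

By Proposition 1.1, an admissible family has rank at least $\lfloor17\tau/32\rfloor$.

In the analysis we cut the items into equal *grains*. The grains are small enough that each of the finitely many rational weights under discussion is a whole number of grains. An *allocation* $X$ for a family gives each member $A$ a set $X_A$ of its grains, with these sets pairwise disjoint. By Hall's theorem, a rational vector $d$ is feasible exactly when some allocation has $\mu(X_A)=d_A$ for all $A$.

For $u\ge0$, let $\rho(u)$ be the maximum of $d(\mathcal A)$ over feasible $d\le u$. The feasible vectors form a polymatroid, so the following facts hold [Edm70].

**Lemma 2.2.**

1. *$\rho(u)=\min_{\mathcal T}\{\mu(I(\mathcal T))+u(\mathcal A\setminus\mathcal T)\}$, and $\mathcal T$ may be restricted to the support of $u$.*
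2. *Every maximal feasible $d\le u$ has $d(\mathcal A)=\rho(u)$.*
3. *The function $\rho$ is nondecreasing, concave and submodular. For $v\ge0$ it satisfies $\rho(u+v)\le\rho(u)+v(\mathcal A)$.*
4. *For a feasible vector, a union of tight families is tight.*

A minimum cut computation gives $\rho(u)$ and the smallest minimizer in part 1.

### 2.2 Levels

Let $\mathcal S$ be admissible, and give each member a rational cap $u_A\ge17$. Starting from zero, raise all coordinates in $\mathcal S$ at the same rate. Stop a coordinate when it reaches its cap or belongs to a tight family. Its final value $x_A$ is its *level*.

The vector $x$ is the lexicographically optimal base under these caps. It is rational and computable in polynomial time [Meg74, Fuj80]. Let $u\wedge t$ be the vector equal to $\min(u_A,t)$ on $\mathcal S$ and zero elsewhere.

**Lemma 2.3.**

1. *The vector $x$ is feasible, and $17\le x_A\le u_A$ for all $A\in\mathcal S$.*
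2. *For every $t\ge0$, we have $\rho(u\wedge t)=\sum_{A\in\mathcal S}\min(x_A,t)$.*
3. *Let $t$ be smaller than all the caps, and let $X$ be an allocation realizing $x$. Every grain contained in a member of level at most $t$ is held in $X$ by a member of level at most $t$.*

*Proof.* By admissibility, no nonempty family is tight before time $17$. This gives part 1.

At time $t$, each coordinate either equals $\min(u_A,t)$ or belongs to a tight family. The current vector is therefore maximal below $u\wedge t$, which gives part 2.

For part 3, each member of level at most $t$ was stopped by a tight family, all of whose members had stopped by then. Hence the members of level at most $t$ form a tight family, and their allocated grains fill their union. ∎

### 2.3 Rerouting

We compare two allocations by following alternating paths. Let $X$ be an allocation for $\mathcal W$, and let $Y$ be an allocation for $\mathcal K\cup\mathcal D$. Assume that
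$$\mathcal K\subseteq\mathcal W,\qquad \mathcal D\cap\mathcal W=\emptyset,\qquad \mu(X_J)\le\mu(Y_J)\ \text{ for all }J\in\mathcal K.$$

Fix an injection $X_J\to Y_J$ for each $J\in\mathcal K$. Together these form one injection $\sigma$. A grain $i_0$ outside the image of $\sigma$ starts a *path* $i_0,\sigma(i_0),\sigma^2(i_0),\dots$. The path *ends* at its first grain outside $\bigcup_{J\in\mathcal K}X_J$, which may be $i_0$ itself. Since $\sigma$ is injective, these paths are finite and pairwise disjoint.

For $O\in\mathcal D$, every grain of $Y_O$ starts a path. Let $E_O$ be the set of ends of these paths. The sets $E_O$ are pairwise disjoint, avoid $\bigcup_{J\in\mathcal K}X_J$, and satisfy
$$\mu(E_O)=\mu(Y_O),\qquad E_O\subseteq Y_O\cup\bigcup_{J\in\mathcal K}Y_J. \tag{1}$$

**Lemma 2.4.** *Let $O\in\mathcal D$ and $F\subseteq E_O$.*

1. *We can change $X$ so that $O$ receives weight $\mu(F)$, each member of $\mathcal K$ keeps its weight, and each $A\in\mathcal W\setminus\mathcal K$ keeps $X_A\setminus F$. Only grains of $F$ and grains already used by $X$ are needed.*
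2. *Suppose $F\subseteq A$ for a hyperedge $A\notin\mathcal K\cup\mathcal D$. We can change $Y$ so that $A$ receives $F$ and each member of $\mathcal K\cup\mathcal D$ other than $O$ keeps its weight. Only grains already used by $Y$ are needed.*

*Proof.* Consider each path $i_0,\dots,i_s$ that ends in $F$. For $j<s$, the holder of $i_j$ in $X$ is the holder of $i_{j+1}$ in $Y$, so it contains both grains.

For part 1, give $i_0$ to $O$, and let each such holder take $i_{j+1}$ in place of $i_j$. For part 2, give $i_s$ to $A$, and let each such holder take $i_j$ in place of $i_{j+1}$. ∎

## 3 The Algorithm

### 3.1 A Local Search on Shapley Values

Fix an admissible family $\mathcal R$. For $\mathcal Q\subseteq\mathcal A\setminus\mathcal R$, define
$$f(\mathcal Q)=\rho(17\cdot\mathbf 1_{\mathcal R}+32\cdot\mathbf 1_{\mathcal Q})-17|\mathcal R|.$$
By Lemma 2.2, this is the largest weight that $\mathcal Q$ can receive, at most $32$ per member, while each member of $\mathcal R$ receives $17$. The function $f$ is monotone and submodular, $f(\emptyset)=0$, and its values are multiples of $1/\tau$. Its marginals $f(A\mid\mathcal Q)=f(\mathcal Q\cup\{A\})-f(\mathcal Q)$ lie in $[0,32]$.

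Let $\mathcal P_p$ contain each member of $\mathcal P$ independently with probability $p$. We write $\mathcal Q\sim\mathcal P$ when $\mathcal Q=\mathcal P_p$ and $p$ is uniform in $[0,1]$. Equivalently, $\mathcal Q$ is the set of predecessors of one extra element in a uniformly random order.

**Definition 3.1.** A family $\mathcal P\subseteq\mathcal A\setminus\mathcal R$ is *stable for $\mathcal R$* if $\mathcal R\cup\mathcal P$ is admissible and
$$\mathbb E_{\mathcal Q\sim\mathcal P}\,f(A\mid\mathcal Q)\le17\quad\text{for all }A\notin\mathcal R.$$

**Lemma 3.2.** *A stable family exists. One can be found with probability at least $1-\varepsilon'$ in time polynomial in the input size and $\log(1/\varepsilon')$.*

*Proof.* Define the Shapley value and its potential [HM89] by
$$\mathrm{sh}(A,\mathcal P)=\mathbb E_{\mathcal Q\sim\mathcal P\setminus\{A\}}f(A\mid\mathcal Q),\qquad \Psi(\mathcal P)=\int_0^1\frac{\mathbb E f(\mathcal P_p)}{p}\,dp.$$
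Then $0\le\Psi\le32m$ and $\Psi(\mathcal P\cup\{A\})-\Psi(\mathcal P\setminus\{A\})=\mathrm{sh}(A,\mathcal P)$.

Put $\delta=1/(7\tau m)$ and start from $\mathcal P=\emptyset$. In each step, estimate all Shapley values to within $\delta$ by sampling. Then make one of the following moves, or stop if neither is available:

- add a hyperedge outside $\mathcal R\cup\mathcal P$ whose estimate exceeds $17-\delta$;
- remove a member of $\mathcal P$ whose estimate is below $17-5\delta$.

If the estimates are accurate, each move increases $\Psi(\mathcal P)-(17-3\delta)|\mathcal P|$ by more than $\delta$. There are then at most $32m/\delta$ moves, and we abort if this number is exceeded. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $1-\varepsilon'$. Assume that they are.

At the end, every $A\notin\mathcal R\cup\mathcal P$ has Shapley value at most $17$. A member of $\mathcal P$ lies in $\mathcal Q\sim\mathcal P$ with probability $1/2$, so its expected marginal is at most $16$.

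It remains to prove admissibility. Every member of $\mathcal P$ has Shapley value at least $17-6\delta$. This value is its expected marginal over its predecessors in a random order of $\mathcal P$. Fix $\mathcal T\subseteq\mathcal P$. Ignoring the predecessors outside $\mathcal T$ can only increase the marginals, so
$$f(\mathcal T)\ge\sum_{A\in\mathcal T}\mathrm{sh}(A,\mathcal P)\ge(17-6\delta)|\mathcal T|>17|\mathcal T|-1/\tau.$$
Since $f(\mathcal T)$ is a multiple of $1/\tau$, it is at least $17|\mathcal T|$. For every $\mathcal T'\subseteq\mathcal R$ we obtain $\mu(I(\mathcal T\cup\mathcal T'))\ge f(\mathcal T)+17|\mathcal T'|\ge17|\mathcal T\cup\mathcal T'|$. ∎

### 3.2 Retaining and Releasing Hyperedges

**Retain-and-Release$(I,\mathcal A,k,\tau)$**

1. Set $\mathcal R\leftarrow\emptyset$.
2. Repeat $3k$ times:
   - (a) Find a family $\mathcal P$ stable for $\mathcal R$, using Lemma 3.2 with $\varepsilon'=1/(12k)$. Abort if $\mathcal R\cup\mathcal P$ is not admissible.
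   - (b) Extend $\mathcal R\cup\mathcal P$ to an inclusion-maximal admissible family $\mathcal S$. If $|\mathcal S|\ge k$, return any $k$ of its members.
   - (c) Compute the levels $x$ of $\mathcal S$, with caps $u_A=21$ on $\mathcal R$ and $u_A=32$ on $\mathcal S\setminus\mathcal R$. Set
   $$\mathcal N=\{A\in\mathcal S\setminus\mathcal R:x_A>24\},\qquad \mathcal Z=\{A\in\mathcal S:x_A\le19\}.$$
   - (d) Draw $\mathcal Q\sim\mathcal P$. Let $\mathcal Z_{\mathcal Q}$ be the smallest $\mathcal T\subseteq\mathcal R\cup\mathcal Q$ that minimizes
   $$\mu(I(\mathcal T))-21|\mathcal T\cap\mathcal R|-32|\mathcal T\cap\mathcal Q|.$$
   - (e) Replace $\mathcal R$ by $\mathcal R\cup\mathcal N$, by $\mathcal R\setminus\mathcal Z$, or by $\mathcal R\setminus\mathcal Z_{\mathcal Q}$, with probabilities $\frac19$, $\frac29$ and $\frac69$ respectively.
3. Report failure.

The new $\mathcal R$ is a subfamily of $\mathcal S$, so it is admissible. Every step takes polynomial time.

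## 4 The Approximation Guarantee

Assume $\tau\le\mathrm{opt}$. Fix a family $\mathcal O$ of $k$ hyperedges together with pairwise disjoint sets $\hat O\subseteq O$, each of weight $32$.

### 4.1 A Measure of Progress

A *pairing* for $\mathcal R$ is an injection $\pi:\mathcal G\to\mathcal O$, where $\mathcal G\subseteq\mathcal R$, such that
$$g_A:=\mu\big(A\cap\widehat{\pi(A)}\big)\ge21\quad\text{for all }A\in\mathcal G.$$
The *score* of a member is $h_A=g_A-21$ if $A\in\mathcal G$, and $h_A=-6$ otherwise. Let $\Phi(\mathcal R)$ be the largest total score of a pairing. The algorithm never evaluates $\Phi$. We have
$$\Phi(\emptyset)=0,\qquad \Phi(\mathcal R)\le11k. \tag{2}$$

For Sections 4.2 and 4.3, fix a round in which $\mathcal P$ is stable and $|\mathcal S|<k$. Among the optimal pairings for $\mathcal R$, choose one that pairs as many hyperedges as possible with themselves. Put $\mathcal L=\mathcal O\setminus\pi(\mathcal G)$. Then
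$$|\mathcal L|=k-|\mathcal G|,\qquad \mathcal L\cap\mathcal R=\emptyset.$$
Indeed, a member of $\mathcal L\cap\mathcal R$ could be paired with itself, which gives the highest possible score, $11$.

We bound $15(k-|\mathcal R|)$ twice, using first the stability of $\mathcal P$ and then the maximality of $\mathcal S$. Both bounds involve the function
$$\psi(x)=\int_0^1\min(x,32p)\,dp=x-\frac{x^2}{64}\qquad(0\le x\le32).$$
It is increasing, with $\psi(19)<14$, $\psi(24)=15$ and $\psi(32)=16$.

### 4.2 The Bound from Stability

**Lemma 4.1.**
$$15(k-|\mathcal R|)\le\sum_{A\in\mathcal S\setminus\mathcal R}\psi(x_A)-\mathbb E_{\mathcal Q\sim\mathcal P}\,h(\mathcal R\cap\mathcal Z_{\mathcal Q}).$$

*Proof.* Consider families $\mathcal G'$ and $\mathcal L'$ with $\mathcal G\subseteq\mathcal G'\subseteq\mathcal R$, $\mathcal L'\subseteq\mathcal L$ and $|\mathcal G'|+|\mathcal L'|=k$, for which some allocation $Y$ gives

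- weight $g_A$ to each $A\in\mathcal G$,
- weight $19$ to each member of $\mathcal G'\setminus\mathcal G$,
- weight $32$ to each member of $\mathcal L'$.

The pair $(\mathcal G,\mathcal L)$ qualifies. Fix such a pair with $|\mathcal G'|$ maximum, together with its allocation $Y$. This choice does not depend on $\mathcal Q$. Define
$$V(\mathcal Q)=\rho(21\cdot\mathbf 1_{\mathcal R}+32\cdot\mathbf 1_{\mathcal Q})-21|\mathcal R|.$$

**Claim 4.2.** *For every $\mathcal Q\subseteq\mathcal P$,*
$$\sum_{O\in\mathcal L'}\big(32-f(O\mid\mathcal Q)\big)\le V(\mathcal Q)+15|\mathcal R\setminus\mathcal G'|-h(\mathcal R\cap\mathcal Z_{\mathcal Q}).$$

*Proof.* Write $\mathcal T=\mathcal Z_{\mathcal Q}$, $U=I(\mathcal T)$ and $\mathcal W=(\mathcal R\cup\mathcal Q)\setminus\mathcal T$. Since $\mathcal T$ is a minimizer, every $\mathcal T'\subseteq\mathcal W$ satisfies
$$\mu(I(\mathcal T')\setminus U)\ge21|\mathcal T'\cap\mathcal R|+32|\mathcal T'\cap\mathcal Q|.$$
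Hence some allocation $X$ for $\mathcal W$ avoids $U$ and gives $21$ to the members in $\mathcal R$ and $32$ to those in $\mathcal Q$. For $A\in\mathcal W\cap\mathcal G'$, shrink $X_A$ to weight $17$.

Apply Section 2.3 with $\mathcal K=\mathcal W\cap(\mathcal G'\cup\mathcal L')$ and $\mathcal D=\mathcal L'\setminus\mathcal Q$, restricting $Y$ to $\mathcal K\cup\mathcal D$. The family $\mathcal W\setminus\mathcal K$ splits into
$$\mathcal R_0=\mathcal R\setminus(\mathcal T\cup\mathcal G'),\qquad \mathcal Q_0=\mathcal Q\setminus(\mathcal T\cup\mathcal L').$$

For $A\in\mathcal R_0$ and $O\in\mathcal D$ we have $\mu(X_A\cap E_O)<19$. Otherwise Lemma 2.4(2) would let us add $A$ to $\mathcal G'$ and remove $O$ from $\mathcal L'$, contradicting the choice of $\mathcal G'$. Consequently,
$$\sum_{O\in\mathcal D}\big(\mu(X_A\cap E_O)-4\big)_+\le15\qquad(A\in\mathcal R_0). \tag{3}$$
Indeed, a single positive term is below $15$, and two or more sum to at most $21-8$.

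For $O\in\mathcal D$, form $F_O$ by deleting from $E_O$

- all grains in $U$,
- all grains in $X_B$, for each $B\in\mathcal Q_0$,
- weight $(\mu(X_A\cap E_O)-4)_+$ of the grains in $X_A$, for each $A\in\mathcal R_0$.

Lemma 2.4(1) gives an allocation outside $U$ in which $O$ receives $\mu(F_O)$. In it, the members of $\mathcal Q\setminus\mathcal T$ receive $32$, and those of $\mathcal R\setminus\mathcal T$ receive at least $17$. Give the members of $\mathcal T$ what they receive in an allocation attaining $f(\mathcal Q)$. Those grains lie in $U$, so there is no conflict. This proves $f(O\mid\mathcal Q)\ge\mu(F_O)$.

For $J\in\mathcal T\cap(\mathcal G'\cup\mathcal L')$, the set $Y_J$ lies in $U$, and by (1) it avoids every $E_O$. Summing the deleted weights and using (3), we get
$$\sum_{O\in\mathcal D}\big(32-f(O\mid\mathcal Q)\big)\le\mu(U)-\sum_{J\in\mathcal T\cap\mathcal G'}\mu(Y_J)-32|\mathcal T\cap\mathcal L'|+32|\mathcal Q_0|+15|\mathcal R_0|.$$

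The members of $\mathcal L'\cap\mathcal Q$ have marginal zero. To include them, add $32|\mathcal L'\cap\mathcal Q|$ to both sides. Since $\mathcal T\cap\mathcal L'\subseteq\mathcal Q$, the three terms with coefficient $32$ on the right combine to $32|\mathcal Q\setminus\mathcal T|$. By Lemma 2.2(1), $\mu(U)+32|\mathcal Q\setminus\mathcal T|=V(\mathcal Q)+21|\mathcal R\cap\mathcal T|$. Therefore
$$\sum_{O\in\mathcal L'}\big(32-f(O\mid\mathcal Q)\big)\le V(\mathcal Q)+15|\mathcal R_0|+21|\mathcal R\cap\mathcal T|-\sum_{J\in\mathcal T\cap\mathcal G'}\mu(Y_J).$$

A member $A$ of $\mathcal R\cap\mathcal T$ contributes to the last two terms as follows:

- $21-g_A=-h_A$, if $A\in\mathcal G$;
- $2\le-h_A$, if $A\in\mathcal G'\setminus\mathcal G$;
- $21=15-h_A$, if $A\notin\mathcal G'$.

The members of the third kind, together with $\mathcal R_0$, make up $\mathcal R\setminus\mathcal G'$. The claim follows. ∎

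Take expectations over $\mathcal Q\sim\mathcal P$. By stability, the left side of Claim 4.2 has expectation at least $15|\mathcal L'|=15(k-|\mathcal G'|)$. Hence
$$15(k-|\mathcal R|)\le\mathbb E\,V(\mathcal Q)-\mathbb E\,h(\mathcal R\cap\mathcal Z_{\mathcal Q}).$$

To bound $\mathbb E\,V(\mathcal Q)$, condition on $p$ and put $t=32p$. Let $u$ be the caps of step (c). Lemmas 2.2(3) and 2.3(2) give
$$\begin{aligned}
\mathbb E\,V(\mathcal P_p)+21|\mathcal R|&\le\rho(21\cdot\mathbf 1_{\mathcal R}+t\cdot\mathbf 1_{\mathcal S\setminus\mathcal R})\\
&\le\rho(u\wedge t)+(21-t)_+|\mathcal R|\\
&\le21|\mathcal R|+\sum_{A\in\mathcal S\setminus\mathcal R}\min(x_A,t).
\end{aligned}$$
Integrating over $p$ proves the lemma. ∎

### 4.3 The Bound from Maximality

**Lemma 4.3.**
$$15(k-|\mathcal R|)\le\sum_{A\in\mathcal S\setminus\mathcal R}\big(30-\psi(x_A)\big)-\frac{h(\mathcal R\cap\mathcal Z)}3+\frac{\Phi(\mathcal R\cup\mathcal N)-\Phi(\mathcal R)}6.$$

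*Proof.* Let $X$ now be an allocation for $\mathcal S$ realizing $x$. Put $Y_J=J\cap\widehat{\pi(J)}$ for $J\in\mathcal G$, and $Y_O=\hat O$ for $O\in\mathcal L$. Apply Section 2.3 with
$$\mathcal W=\mathcal S,\qquad\mathcal K=\mathcal G\cup(\mathcal L\cap\mathcal S),\qquad\mathcal D=\mathcal L\setminus\mathcal S.$$
The caps ensure that $\mu(X_J)\le\mu(Y_J)$ on $\mathcal K$.

Call the members of $\mathcal S\setminus\mathcal K$ *ordinary*. For an ordinary $A$ and $O\in\mathcal D$, set
$$a_{A,O}=\mu(X_A\cap E_O),\qquad b_{A,O}=\mu(X_A\cap\hat O).$$
Among the paths from $\hat O$ that end in $X_A$, those consisting of a single grain account for weight $b_{A,O}$. The longer ones account for $a_{A,O}-b_{A,O}$. Define
$$\tilde a_{A,O}=\begin{cases}\max(b_{A,O},\,a_{A,O}-4)&\text{if }A\in\mathcal N\text{ and }a_{A,O}>16,\\ a_{A,O}&\text{otherwise,}\end{cases}$$
$$\ell_{A,O}=\big(\tilde a_{A,O}-(x_A-17)\big)_+ .$$
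The next claim shows that $O$ can be given all but $\sum_A\ell_{A,O}$ of its weight.

**Claim 4.4.** *For every $O\in\mathcal D$, we have $\sum_{A\text{ ordinary}}\ell_{A,O}>15$.*

*Proof.* Since $\mu(E_O)=32$, at most one ordinary member $A^*$ has $\tilde a_{A^*,O}<a_{A^*,O}$. If there is one, set aside grains of $X_{A^*}\cap E_O$ of weight $a_{A^*,O}-\tilde a_{A^*,O}\le4$, each ending a path of more than one grain. This is possible because $\tilde a_{A^*,O}\ge b_{A^*,O}$.

From the rest of $E_O$, delete weight $\ell_{A,O}$ inside $X_A$ for every ordinary $A$. Apply Lemma 2.4(1) to what remains. Each ordinary $A$ loses at most $x_A-17$.

Now perform the same shift on the paths whose ends were set aside, but leave those ends with $A^*$. On each such path, the holder $J\in\mathcal K$ of the penultimate grain loses it without replacement. These losses total at most $4$. The hyperedge $J$ contains the end of the path, which $X$ gives to $A^*$, a member of level above $24$. By Lemma 2.3(3), $x_J\ge21$. So $J$ keeps at least $17$.

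Every member of $\mathcal S$ now has at least $17$, and $O$ has $32-\sum_A\ell_{A,O}$. By the maximality of $\mathcal S$, this is less than $17$. ∎

Put $e_A=\sum_{O\in\mathcal D}\min(15,\ell_{A,O})$. Claim 4.4 gives
$$15|\mathcal D|\le\sum_{A\text{ ordinary}}e_A. \tag{4}$$

Next we account for the paired members of $\mathcal Z$. For $J\in\mathcal G\cap\mathcal Z$, the grains of $Y_J\setminus\sigma(X_J)$ also start paths. These grains have weight $g_J-x_J\ge h_J$. By Lemma 2.3(3), every grain of $I(\mathcal Z)$ is held by a member of $\mathcal Z$. Hence these paths stay in $I(\mathcal Z)$ and end at grains held by ordinary members of $\mathcal Z$.

Let $w_A$ be the weight of these ends in $X_A$. Then $w_A=0$ outside $\mathcal Z$. Since distinct paths are disjoint,
$$\sum_{A\text{ ordinary}}w_A\ge h(\mathcal G\cap\mathcal Z),\qquad\sum_{O\in\mathcal D}a_{A,O}\le x_A-w_A. \tag{5}$$

Define the *charge* $c_A=e_A+w_A/3$ for ordinary $A$, and $c_A=15$ for $A\in\mathcal L\cap\mathcal S$. By (4) and (5),
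$$15(k-|\mathcal G|)\le\sum_{A\in\mathcal S\setminus\mathcal G}c_A-\tfrac13h(\mathcal G\cap\mathcal Z). \tag{6}$$

Let $A$ be ordinary. If at least two of the numbers $\ell_{A,O}$ are positive, then (5) gives
$$e_A\le x_A-w_A-2(x_A-17)=34-x_A-w_A. \tag{7}$$
Otherwise $e_A\le\min(15,(17-w_A)_+)$, and then $c_A\le16$ because $w_A\le19$. Thus every $A\in\mathcal S\setminus\mathcal G$ satisfies
$$c_A\le15\ \text{ if }A\notin\mathcal Z,\qquad c_A\le\max(16,\,34-x_A)\le17\ \text{ if }A\in\mathcal Z. \tag{8}$$

For $A\in\mathcal R\setminus\mathcal G$ we have $17=15-h_A/3$. Using (8) for these members in (6) yields
$$15(k-|\mathcal R|)\le\sum_{A\in\mathcal S\setminus\mathcal R}c_A-\tfrac13h(\mathcal R\cap\mathcal Z). \tag{9}$$

We now extend $\pi$ to a pairing for $\mathcal R\cup\mathcal N$. Pair each member of $\mathcal N\cap\mathcal L$ with itself. Pair an ordinary $A\in\mathcal N$ with $O\in\mathcal D$ whenever $b_{A,O}\ge21$. The sets $X_A$ are disjoint, the sets $\hat O$ are disjoint, and all have weight at most $32$. So no $A$ or $O$ is used twice. With the scores of this pairing,
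$$h(\mathcal N)\le\Phi(\mathcal R\cup\mathcal N)-\Phi(\mathcal R). \tag{10}$$

**Claim 4.5.** *Let $A\in\mathcal S\setminus\mathcal R$. If $A\notin\mathcal N$, then $\psi(x_A)+c_A\le30$. If $A\in\mathcal N$, then $\psi(x_A)+c_A\le30+h_A/6$.*

*Proof.* Write $x=x_A$. If $17\le x\le19$, then (8) gives
$$\psi(x)+c_A\le\max\big(\psi(19)+16,\ 34-x^2/64\big)<30.$$
If $19<x\le24$, both $\psi(x)$ and $c_A$ are at most $15$.

Now let $A\in\mathcal N$. If $A\in\mathcal L$, then $\psi(x)+c_A\le31$ and $h_A=11$, as required. So let $A$ be ordinary. Since $h_A\ge-6$, we are done whenever $\psi(x)+c_A\le29$. We may therefore assume $c_A=e_A>13$.

By (7), exactly one $O$ has $\ell_{A,O}>0$. Since $\ell_{A,O}>13$, we have $\tilde a_{A,O}>x-4>16$. As $a_{A,O}-4\le x-4$, the definition of $\tilde a$ forces $\tilde a_{A,O}=b_{A,O}$. Call this value $b$. Then
$$c_A=\min(15,\ b-x+17).$$

If $b<21$, then $\psi(x)+c_A<38-x^2/64<29$.

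If $b\ge21$, then $A$ is paired with $O$ and $h_A\ge b-21$. We use the two inequalities
$$c_A=15-(x-2-b)_+\le15-\frac{x-2-b}6,\qquad\psi(x)\le15+\frac{x-23}6.$$
The second is equivalent to $3x^2-160x+2144\ge0$, which holds because the discriminant is $-128$. Adding them gives $\psi(x)+c_A\le30+(b-21)/6$. ∎

The lemma follows from (9), (10) and Claim 4.5. ∎

### 4.4 The Number of Rounds

**Corollary 4.6.** *In a round where $\mathcal P$ is stable and $|\mathcal S|<k$, steps (d) and (e) increase $\Phi(\mathcal R)$ by at least $20$ in expectation.*

*Proof.* Add Lemmas 4.1 and 4.3. The terms $\psi(x_A)$ cancel, leaving
$$30(k-|\mathcal S|)\le-\mathbb E\,h(\mathcal R\cap\mathcal Z_{\mathcal Q})-\tfrac13h(\mathcal R\cap\mathcal Z)+\tfrac16\big(\Phi(\mathcal R\cup\mathcal N)-\Phi(\mathcal R)\big).$$
Restricting $\pi$ shows that $\Phi(\mathcal R\setminus\mathcal T)-\Phi(\mathcal R)\ge-h(\mathcal R\cap\mathcal T)$ for every $\mathcal T$. Multiply the displayed inequality by $2/3$. The coefficients on the right become $\frac69,\frac29,\frac19$, which are the probabilities in step (e). The left side becomes at least $20$. ∎

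*Proof of Theorem 1.2.* Take $\tau=\mathrm{opt}$. First consider the idealized process in which any failed call in step (a) is replaced by a stable family. Let $N\le3k$ be the number of rounds with $|\mathcal S|<k$. By Corollary 4.6 and (2), $20\,\mathbb EN\le11k$. Hence $\Pr[N=3k]\le11/60$.

The actual process differs from the idealized one with probability at most $3k\varepsilon'=1/4$. So with probability above $1/2$ it returns an admissible family of size $k$, whose rank is at least $\lfloor\frac{17}{32}\mathrm{opt}\rfloor$.

Run Retain-and-Release $\lceil\log_2(1/\varepsilon)\rceil$ times for each $\tau\in\{1,\dots,r\}$. Return the family of largest rank found, or any $k$ hyperedges if all runs fail. ∎

## 5 Hypergraphs with Small Intersections

We follow the plan of [She14, Section 6]: sample hyperedges with some slack, resolve contention for items, and discard hyperedges that receive too little. There are two changes. The linear program also chooses items inside each hyperedge, and a bound on the total variance replaces the use of linearity.

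We need the fair contention resolution rule of Feige and Vondrák.

**Lemma 5.1** ([FV10]). *Suppose hyperedges request an item independently, with probabilities $q_B$ summing to at most $1$. Let $\mathcal T$ be the set of requesters. If $|\mathcal T|=1$, the requester wins the item. If $|\mathcal T|>1$, let $A\in\mathcal T$ win it with probability*
$$\frac1{\sum_Bq_B}\Big(\sum_{B\in\mathcal T\setminus\{A\}}\frac{q_B}{|\mathcal T|-1}+\sum_{B\notin\mathcal T}\frac{q_B}{|\mathcal T|}\Big).$$
*These probabilities sum to $1$. Conditioned on requesting the item, each hyperedge wins it with probability at least $1-1/e$.*

*Proof of Theorem 1.3.* In this section items have weight one. Let $\tau$ be the largest integer for which the following system is feasible:
$$\sum_Ay_A=k,\qquad0\le z_{A,i}\le y_A\le1,\qquad\sum_{i\in A}z_{A,i}=\tau y_A,\qquad\sum_{A\ni i}z_{A,i}\le1.$$
Then $\tau\ge\mathrm{opt}$. Take a solution and ignore the hyperedges with $y_A=0$. Choose a rational $\eta$ between $(\lambda/\tau)^{1/3}$ and $1.2(\lambda/\tau)^{1/3}$, and put
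$$p_A=\min\big(1,(1+\eta)y_A\big),\qquad v_{A,i}=\frac{z_{A,i}}{(1+\eta)y_A},\qquad M=\sum_{A:\,p_A<1}y_A.$$
Include each $A$ in $\mathcal S$ independently with probability $p_A$. Then $\mathbb E|\mathcal S|\ge k+\eta M$.

Let each $A\in\mathcal S$ request each of its items $i$ independently with probability $v_{A,i}$. Resolve the requests for $i$ by Lemma 5.1, with $q_A=p_Av_{A,i}\le z_{A,i}$. Let $F_A$ be the expected number of items that $A$ wins, given $\mathcal S$. It can be computed exactly. For each $i$ and $B$ we only need the distribution of the number of requesters other than $A$ and $B$, which dynamic programming provides. By Lemma 5.1,
$$\mathbb E[F_A\mid A\in\mathcal S]\ge\frac{(1-1/e)\tau}{1+\eta}.$$

Changing whether $B\ne A$ lies in $\mathcal S$ changes $F_A$ by at most $d_{AB}=\sum_{i\in A\cap B}v_{A,i}v_{B,i}\le\lambda$. The Efron–Stein inequality [ES81] therefore gives
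$$\mathrm{Var}(F_A\mid A\in\mathcal S)\le\sum_{B\ne A}p_B(1-p_B)d_{AB}^2.$$
Summing over $A$,
$$\sum_Ap_A\mathrm{Var}(F_A\mid A\in\mathcal S)\le\lambda\sum_{B:\,p_B<1}p_B\sum_{i\in B}v_{B,i}\sum_{A\ni i}p_Av_{A,i}\le\lambda\tau M.$$

Discard each $A\in\mathcal S$ with $F_A<t$, where
$$t=\big\lfloor(1-1/e-2(\lambda/\tau)^{1/3})\tau\big\rfloor\le\Big(\frac{1-1/e}{1+\eta}-\eta\Big)\tau.$$
By Chebyshev's inequality, the expected number discarded is at most $\lambda\tau M/(\eta\tau)^2\le\eta M$. The number of survivors is thus an integer in $[0,m]$ with mean at least $k$. It is at least $k$ with probability at least $1/m$, and we repeat until this happens.

Every subfamily $\mathcal T$ of the survivors satisfies $|I(\mathcal T)|\ge\sum_{A\in\mathcal T}F_A\ge t|\mathcal T|$. By Proposition 1.1 the survivors have rank at least $t$. Finally, $(1-1/e-2(\lambda/\tau)^{1/3})\tau$ increases with $\tau$ wherever it is positive, and $\tau\ge\mathrm{opt}$. ∎

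## 6 Extensions

Neither proof uses uniformity, except to bound the range of $\tau$. Both also allow repeated hyperedges. Theorems 1.2 and 1.3 therefore hold for arbitrary set systems, with rank still measured as a number of items. In particular, Theorem 1.2 applies to max-min allocation with additive $0/1$ valuations when only $k$ agents, chosen by the algorithm, have to be served.

For large $\mathrm{opt}$, the best ratio achievable in randomized polynomial time now lies between $17/32$ and $1-1/e$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Determining it remains open, as does finding a deterministic algorithm that beats $1/2$.
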